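\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Lk}{\mathscr{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}

\title{A Short Proof of the Error Bound for KL Divergence Estimation\\
with a Discriminator in Reproducing Kernel Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback--Leibler (KL) divergence can be estimated by training a
discriminator in a Reproducing Kernel Hilbert Space (RKHS) whose kernel is
itself learned. Ghimire, Masoomi and Dy bounded the error probability of this
estimate using covering numbers, and so relied on the metric entropy of Sobolev
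balls. We show that one orthogonal projection, the Cauchy--Schwarz inequality and
McDiarmid's inequality are enough. We 1) prove their bound for all kernels at
once, with an explicit complexity term that does not grow as the error level
shrinks, 2) relate its constant to the kernel integral operator, and 3) deduce
consistency of the estimator. The original statement leaves a constant
unspecified. We say which values are sufficient, and show that the formula needs
two corrections if that constant is to be independent of the kernels.
\end{abstract}

\section{Introduction}
A classifier trained to separate samples of two distributions learns their log
density ratio, and the sample average of its output estimates the KL divergence.
The same samples serve for training and for averaging, so a flexible classifier
can give a very poor estimate. Ghimire, Masoomi and Dy \cite{gmd} address this by
placing a neural discriminator in an RKHS and penalizing its norm. Their main
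result \cite[Theorem 2]{gmd} bounds the probability that the sample average is
far from its population value.

Their argument covers an RKHS ball by small discs, applies Hoeffding's inequality
at the centers, takes a union bound, and then takes a supremum over kernels. The
number of discs comes from Cucker and Smale \cite{cs}, whose estimate rests on
the entropy of Sobolev balls \cite{bs}. Most of the difficulty lies in that
imported estimate.

Is it necessary to count discs? Two things are known about a discriminator: it is
bounded and it is smooth. We use boundedness for its low frequencies and
smoothness for its high frequencies. After one projection, both parts are
combinations of fixed functions whose sample averages have variance at most
$1/m$. This bounds the second moment of the worst deviation, and McDiarmid's
inequality gives the tail. The whole argument is Lemma~\ref{lem} and the few lines
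that prove Theorem~\ref{main}. It uses no covering number, chaining,
symmetrization or eigenvalue estimate.

\section{Related Work}
Nguyen et al.\ \cite{nwj} analyzed variational KL estimation with an RKHS
penalty, and Sreekumar and Goldfeld \cite{sg} gave error bounds for neural
estimators. The bound studied here appeared for a fixed kernel in \cite{ggw} and
for a learned kernel in \cite{gmd}. For a single RKHS ball, the combination of a
second moment and McDiarmid's inequality is standard \cite{bm}. That argument
alone does not cover a learned kernel or give the exponent in the theorem; see
Remark~\ref{fixed}.

We know two ways to obtain the learned-kernel bound from existing results. The
first applies the entropy estimate of \cite{bs} to a Sobolev ball containing all
the discriminators, followed by a union bound or by chaining. Chaining already
gives the rate $m^{-1/2}$; see Schreuder \cite{schreuder}. The second is the
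closest to our proof. Mendelson \cite{mendelson} bounds the Rademacher average of
an RKHS ball intersected with an $L^2(p)$ ball, by applying Cauchy--Schwarz in the
eigenbasis of the integral operator for $p$. One must then estimate the
eigenvalues for the unknown distribution $p$. Our weighting in Cauchy--Schwarz is
Mendelson's. The simplification is to apply it to projected Fourier modes, so
that neither the eigenbasis nor the eigenvalues are needed.

Splitting a kernel into a low-rank part and a small remainder is also how
effective dimension and information gain are bounded in \cite{vkp,jat}. Variances
of empirical Fourier coefficients are used to control empirical measures in
\cite{kloeckner,bl}.

\section{Reproducing Kernel Hilbert Space and Sobolev Space}
Let $\X\subset\mathbb{R}^n$ be compact. After a translation and a dilation we may
assume $\X\subset(0,1)^n$. A continuous positive semidefinite kernel $K$ on $\X$
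has an RKHS $\Hk_K$, in which $f(x)=\langle f,K(\cdot,x)\rangle$. For a probability
measure $\rho$ on $\X$, its integral operator is
$(\Lk_Ku)(x)=\int K(x,y)u(y)\,d\rho(y)$.

List $\mathbb{Z}^n$ as $k_1,k_2,\dots$ with $|k_j|_\infty$ nondecreasing, and put
$e_j(x)=\exp(2\pi\mathrm{i}\,k_j\cdot x)$. For $s>n/2$ we give the Sobolev space
$H^s(\X)$ the norm
\[
\|f\|_{H^s}^2=\min\Big\{\sum_j(1+2|k_j|_\infty)^{2s}|a_j|^2:\
f=\sum_ja_je_j\ \text{on }\X\Big\}.
\]
This is the usual space of restrictions of $H^s(\mathbb{R}^n)$, with a norm
equivalent to the usual one up to constants depending on $\X$ and $s$. Counting
the lattice points of a cube gives
\begin{equation}\label{count}
j\le(1+2|k_j|_\infty)^n .
\end{equation}
Function spaces are complexified where needed.

\section{Problem Formulation and Contribution}\label{problem}
\textbf{The Estimator:} Let $x_1,\dots,x_m\sim p$ and $y_1,\dots,y_m\sim q$ be
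independent samples in $\X$. Write $P,Q$ for expectations under $p,q$, and
$P_m,Q_m$ for sample averages. With $\sigma$ the sigmoid function, the
discriminator $f^m$ is trained to maximize
\[
G_m(f)=P_m[\log\sigma(f)]+Q_m[\log\sigma(-f)],
\]
possibly with a penalty. Put $KL_m(f)=P_mf$ and $KL(f)=Pf$. The estimate is
$KL_m(f^m)$, and the target is $KL(f^*)$ with $f^*=\log(p/q)$.

\medskip\noindent
\textbf{The Bound to Be Proved:} Suppose that $f^m$ is bounded by $M$ and lies in
the ball of radius $R$ of one of the spaces $\Hk_\theta=\Hk_{K_\theta}$, where
$\theta$ is learned. For $h>n$ and $\epsilon>0$, Theorem 2 of \cite{gmd} reads
\begin{equation}\label{target}
\Prob\big(|KL_m(f^m)-KL(f^m)|\le\epsilon\big)\ \ge\
1-2\exp\Big[\Big(\frac{4R\,\Gamma}{\epsilon}\Big)^{2n/h}-\frac{m\epsilon^2}{4M^2}\Big],
\end{equation}
\[
\Gamma=C_p\sqrt{S_p\|\Lk_p\|}=\sup_\theta\,C_s\sqrt{S_\theta\|\Lk_\theta\|},
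\qquad S_\theta=\sup_{x,t}K_\theta(x,t).
\]
The constant $C_s$ is not specified in \cite{gmd}, and its value $C_p$ is attached
to the extremal kernel. The product $C_s\sqrt{\|\Lk_\theta\|}$ stands there for the
cost of embedding $\Hk_\theta$ in $H^{h/2}$ and covering a Sobolev ball. It is
therefore a constant multiple of, or an upper bound for a constant multiple of,
\[
D_\theta=\text{the norm of the inclusion }\Hk_\theta\hookrightarrow H^{h/2}(\X).
\]

\noindent
\textbf{Summary of Technical Contributions:} We place all discriminators in one
Sobolev ball (Section~\ref{embed}) and prove \eqref{target} with $\Gamma$ an
explicit multiple of $\sup_\theta D_\theta$ (Section~\ref{bounding}). We then
return to the notation of \cite{gmd} (Section~\ref{constants}) and prove
consistency (Section~\ref{consistency}).

\section{Embedding $f$ in a Sobolev Space}\label{embed}
Following Bach \cite{bach}, the discriminator of \cite{gmd} is
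\[
f(x)=\int g(w)\,\phi_\theta(x)^Tw\,d\tau(w),\qquad \tau=\mathcal{N}(0,\gamma I),
\]
and its kernel is $K_\theta(x,t)=\gamma\,\phi_\theta(x)^T\phi_\theta(t)$. Thus
$f=v^T\phi_\theta$ with $v=\int g(w)w\,d\tau(w)$. Bessel's inequality gives
$|v|^2\le\gamma\|g\|_{L^2(\tau)}^2$, and so $\|f\|_{\Hk_\theta}\le\|g\|_{L^2(\tau)}$.
Cauchy--Schwarz over the coordinates of $\phi_\theta$ gives
\[
D_\theta^2\le\gamma\sum_l\|\phi_{\theta,l}\|_{H^{h/2}}^2 ,
\]
so $h/2$ derivatives of the network control $D_\theta$.

The integral operator also controls $D_\theta$. The next proposition is the
embedding step of \cite{cs}. We include a proof, which is the usual spectral
radius argument for the Heinz inequality. It serves only to translate constants
and is not used in the proof of Theorem~\ref{main}.

\begin{proposition}\label{prop}
Let $\X$ be the closure of a Lipschitz domain, let $\rho$ be normalized Lebesgue
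measure, and let $h>n$. There is a constant $\kappa=\kappa(\X,h)$ such that
$D_\theta^2\le\kappa^2\|\Lk_{K_\theta}\|_{L^2(\rho)\to H^h}$ for every continuous
kernel $K_\theta$.
\end{proposition}
\begin{proof}
A Lipschitz domain has a linear extension operator to $\mathbb{R}^n$ that is
bounded on both $L^2$ and $H^h$ (\cite[Chapter VI]{stein} for integer $h$,
\cite{rychkov} for real $h$). Multiply the extension by a smooth cutoff that equals
$1$ on $\X$ and is supported in $(0,1)^n$, and take Fourier coefficients. This
gives an operator $\mathcal{E}$. Let $W$ be diagonal with entries
$(1+2|k_j|_\infty)^h$. Then $\mathcal{E}:L^2(\rho)\to\ell^2$ and
$W\mathcal{E}:H^h\to\ell^2$ are bounded; call the product of their norms
$\kappa^2$.

Let $J:\Hk_\theta\to L^2(\rho)$ be the inclusion, so that $JJ^*=\Lk_{K_\theta}$.
Put $U=\mathcal{E}J$, and let $W_N$ keep the first $N$ entries of $W$. The
operators $U^*W_NU$ and $W_NUU^*$ have the same spectral radius, and the first is
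self-adjoint. Hence
\[
\|W_N^{1/2}U\|^2=\|U^*W_NU\|\le\|W_N\mathcal{E}\Lk_{K_\theta}\mathcal{E}^*\|
\le\kappa^2\|\Lk_{K_\theta}\|_{L^2(\rho)\to H^h}.
\]
Let $N\to\infty$. The Fourier series with coefficients $Uf$ equals $f$ almost
everywhere on $\X$, and hence everywhere by continuity. So
$\|f\|_{H^{h/2}}\le\|W^{1/2}Uf\|$, which proves the claim.
\end{proof}

\section{Error Analysis and Control}
\textbf{Assumptions:} The kernels may form an arbitrary family, and $p$ may be any
probability distribution on $\X$. We assume only the following.

\smallskip\noindent
A1. $\X\subset\mathbb{R}^n$ is compact.\\
A2. $h>n$ and $D=\sup_\theta D_\theta<\infty$.\\
A3. The discriminator $f^m$ belongs to
$\F=\bigcup_\theta\{f\in\Hk_\theta:\|f\|_{\Hk_\theta}\le R,\ \sup_\X|f|\le M\}$.

\smallskip\noindent
By \eqref{count}, every $f\in\F$ satisfies, with $\beta=h/n>1$ and $A=RD$,
\begin{equation}\label{class}
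f=\sum_{j\ge1}a_je_j,\qquad \sum_{j\ge1}j^\beta|a_j|^2\le A^2,\qquad |f|\le M .
\end{equation}
The parameter $\theta$ does not appear in \eqref{class}, and it plays no further
part in the proof.

\subsection{Bounding the Error Probability of KL Estimates}\label{bounding}
Write $\nu=P_m-P$. Independence of the samples gives, for every bounded measurable
function $u$,
\begin{equation}\label{var}
\E|\nu u|^2\le\|u\|_{L^2(p)}^2/m .
\end{equation}
The following lemma extends this from one function to the whole class.

\begin{lemma}\label{lem}
Let $\beta>1$ and $A,M>0$, and let $e_1,e_2,\dots$ be any measurable functions with
$|e_j|\le1$. Let $Z$ be the supremum of $|\nu f|$ over a class of functions
satisfying \eqref{class}. Then
\[
\E Z^2\le\frac{2M^2B}{m},\qquad\text{where}\quad
B=\frac{\beta}{\beta-1}\Big(\frac AM\Big)^{2/\beta}.
\]
\end{lemma}
\begin{proof}
Since $\beta>1$, Cauchy--Schwarz shows that the series in \eqref{class} converges
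uniformly. The class is therefore separable in the supremum norm, and $Z$ is
measurable.

Put $t=(A/M)^{2/\beta}$ and $d=\lfloor t\rfloor$. Choose linear combinations
$v_1,\dots,v_r$ of $e_1,\dots,e_d$, with $r\le d$, that form an orthonormal basis
of their span in $L^2(p)$. Let $\Pi u=\sum_i\langle u,v_i\rangle_{L^2(p)}v_i$ be the
orthogonal projection, and put $u_j=e_j-\Pi e_j$. All the $v_i$ and $u_j$ have
$L^2(p)$ norm at most $1$, and $u_j=0$ $p$-almost everywhere for $j\le d$. Now
$f=\Pi f+\sum_ja_ju_j$, with uniform convergence. So almost surely, for all $f$ in
the class at once,
\[
\nu f=\sum_{i\le r}\langle f,v_i\rangle\,\nu v_i+\sum_{j>d}a_j\,\nu u_j .
\]
Bessel's inequality gives $\sum_i|\langle f,v_i\rangle|^2\le M^2$, and the choice
of $t$ gives $\sum_j(j/t)^\beta|a_j|^2\le M^2$. By Cauchy--Schwarz,
\[
Z^2\le2M^2\Big(\sum_{i\le r}|\nu v_i|^2+\sum_{j>d}(t/j)^\beta|\nu u_j|^2\Big).
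\]
Taking expectations and using \eqref{var},
\[
\frac{m\,\E Z^2}{2M^2}\le\sum_{j\ge1}\min\{1,(t/j)^\beta\}
\le\int_0^\infty\min\{1,(t/y)^\beta\}\,dy=\frac{\beta}{\beta-1}\,t=B.\qedhere
\]
\end{proof}

To pass to a tail bound we use McDiarmid's inequality \cite{mcdiarmid}: if $Z$ is a
function of $m$ independent variables, and changing any one of them changes $Z$ by
at most $b$, then $\Prob(Z>\E Z+s)\le\exp(-2s^2/(mb^2))$ for all $s\ge0$.

\begin{theorem}\label{main}
Under A1--A3, for all $m\ge1$ and $\epsilon>0$,
\begin{equation}\label{strong}
\Prob\Big(\sup_{f\in\F}|KL_m(f)-KL(f)|>\epsilon\Big)\le
\exp\Big[\frac{h}{h-n}\Big(\frac{RD}{M}\Big)^{2n/h}-\frac{m\epsilon^2}{4M^2}\Big].
\end{equation}
In particular, \eqref{target} holds, even without the factor $2$, for every
$\Gamma\ge cD$, where $c=\frac12\big(\frac{h}{h-n}\big)^{h/(2n)}$.
\end{theorem}
\begin{proof}
We may assume $RD>0$, since otherwise all functions in $\F$ vanish. Let $Z$ be the
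supremum in \eqref{strong}, and put $a=\E Z$. Changing one sample changes $Z$ by at
most $2M/m$. We have $(\epsilon-a)_+^2\ge\epsilon^2/2-a^2$: for $\epsilon\ge a$ the
difference is $(\epsilon-2a)^2/2$, and for $\epsilon<a$ the right side is negative.
McDiarmid's inequality and Lemma~\ref{lem} therefore give
\[
\Prob(Z>\epsilon)\le\exp\Big[-\frac{m(\epsilon-a)_+^2}{2M^2}\Big]
\le\exp\Big[\frac{ma^2}{2M^2}-\frac{m\epsilon^2}{4M^2}\Big]
\le\exp\Big[B-\frac{m\epsilon^2}{4M^2}\Big],
\]
which is \eqref{strong}. If $\epsilon\ge2M$, then \eqref{target} is trivial because
$Z\le2M$. If $\epsilon<2M$, then
$B\le\frac{h}{h-n}(2RD/\epsilon)^{2n/h}=(4RcD/\epsilon)^{2n/h}$.
\end{proof}

The complexity term in \eqref{strong} does not depend on $\epsilon$. With
probability at least $1-\delta$, the deviation is at most
$2M\sqrt{(B+\ln(1/\delta))/m}$, whereas \eqref{target} gives only the order
$m^{-h/(2h+2n)}$. Since $B$ increases with $R$, the bound still supports
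penalizing $\|g\|_{L^2(\tau)}$, as proposed in \cite{gmd}.

\begin{remark}\label{fixed}
For one fixed kernel, the reproducing property gives $\E Z^2\le R^2S_\theta/m$.
With the choice $M=R\sqrt{S_\theta}$ suggested in the appendix of \cite{gmd}, the
proof above then yields $\Prob(Z>\epsilon)\le e^{1/2}\exp(-m\epsilon^2/(4M^2))$.
In that case \eqref{target} holds for every $\Gamma\ge0$. This is the standard
argument of \cite{bm}. Lemma~\ref{lem} is what handles learned kernels and smaller
values of $M$.
\end{remark}

\subsection{The Complexity Constant}\label{constants}
By Theorem~\ref{main}, the statement of \cite{gmd} holds verbatim as soon as
$C_s\sqrt{S_\theta\|\Lk_\theta\|}\ge cD_\theta$ for each kernel. In the setting of
Proposition~\ref{prop}, with $\|\Lk_\theta\|$ the norm of the integral operator from
$L^2(\rho)$ to $H^h$, we may take
\[
C_s=c\kappa/\sqrt{S_\theta},\qquad\text{that is,}\qquad
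\Gamma=c\kappa\sup_\theta\sqrt{\|\Lk_\theta\|}.
\]
The factor $\sqrt{S_\theta}$ is thus unnecessary. If it is kept, the constant
$C_s=c\kappa$, which depends only on $\X$ and $h$, works whenever the kernels have
$S_\theta\ge1$. It works in general if $S_\theta$ is replaced by
$\max\{1,S_\theta\}$.

This differs from the text of \cite{gmd} in two places. There the operator is
described as mapping into $H^{h/2}$, and $S_\theta$ may be arbitrarily small. If
$C_s$ is to depend only on $\X$ and $h$, both changes are needed.

\begin{proposition}\label{counter}
Let $n=3$ and $h=4$, let $\X$ be a closed ball, and let $\rho$ be uniform on $\X$.
Suppose $C_s$ depends only on $\X$ and $h$. Then \eqref{target} fails for some
family of smooth kernels in each of the following cases:
\begin{enumerate}
\item[(i)] $\|\Lk_\theta\|$ is the norm from $L^2(\rho)$ to $H^{h/2}$, even if all
$S_\theta=1$;
\item[(ii)] $\|\Lk_\theta\|$ is the norm from $L^2(\rho)$ to $H^{h}$, and
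$S_\theta$ may be arbitrarily small.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $p=q=\rho$, $m=32$, $\epsilon=1/2$ and $R=M=\gamma=1$. Let $b$ be smooth and
supported in the unit ball, with $0\le b\le1=b(0)$. For small $\delta>0$, let
$\theta=(z_1,\dots,z_m,z'_1,\dots,z'_m)$ range over lists of points of $\X$ at
mutual distance at least $2\delta$, and put
\[
\phi_\theta(x)=\sum_{i\le m}b\Big(\frac{x-z_i}{\delta}\Big)
-\sum_{i\le m}b\Big(\frac{x-z'_i}{\delta}\Big).
\]
Then $S_\theta=1$ and $\F=\{a\phi_\theta:|a|\le1\}$. As $\delta\to0$, the sample is
itself such a list with probability tending to $1$. On that event every maximizer
$f^m$ of $G_m$ equals $1$ at each $x_i$ and $-1$ at each $y_i$. So $KL_m(f^m)=1$,
while $KL(f^m)=O(\delta^3)$. The error therefore exceeds $\epsilon$ with
probability tending to $1$.

In case (i),
$\|\Lk_\theta\|=\|\phi_\theta\|_{H^2}\|\phi_\theta\|_{L^2(\rho)}
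=O(\delta^{-1/2}\delta^{3/2})\to0$. So \eqref{target} would bound this probability
by $2e^{-2+o(1)}<1/3$, a contradiction.

In case (ii), fix $\delta$ so that the probability exceeds $1/2$. Replace
$K_\theta$ by $\gamma K_\theta$ and $R$ by $\gamma^{-1/2}$. The class $\F$ is
unchanged, but $R\,\Gamma$ is multiplied by $\sqrt\gamma$. Letting $\gamma\to0$
gives the same contradiction.
\end{proof}

In this example each fixed kernel has error probability at most $e^{-3/2}<1/3$, by
Remark~\ref{fixed}. So the error probability for a learned kernel cannot be
bounded by the supremum of the fixed-kernel probabilities, as is done in the last
step of the proof in \cite{gmd}. Theorem~\ref{main} avoids that step because the
supremum in \eqref{strong} is inside the probability.

\section{Variance and Consistency of the Estimate}\label{consistency}
\subsection{Variance Analysis}
Lemma~\ref{lem} directly bounds the mean square of the deviation, with no Gaussian
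assumption:
\[
\E\,|KL_m(f^m)-KL(f^m)|^2\le\frac{2M^2}{m}\cdot\frac{h}{h-n}
\Big(\frac{RD}{M}\Big)^{2n/h}.
\]

\subsection{Consistency of Estimates}
The same lemma gives the consistency result \cite[Theorem 4]{gmd}. As in the proof
given there, we assume that the model contains the true log density ratio.

\begin{theorem}
Assume A1--A3. Let $f^m$ maximize
$G_m(f)-\frac{\lambda_0}{m}\|g\|^2_{L^2(\tau)}$ over the model, where
$\lambda_0\ge0$. Suppose that $f^*=\log(p/q)$ lies in $\F$ and is represented in
the model by some $g^*$. Then $KL_m(f^m)\to KL(f^*)$ almost surely.
\end{theorem}
\begin{proof}
Put $\Delta=f^m-f^*$ and $\mu=\sigma(M)\sigma(-M)$. The function $\log\sigma$ is
concave, and its second derivative is at most $-\mu$ on $[-M,M]$. Optimality of
$f^m$ and Taylor's formula give
\[
-\frac{\lambda_0}{m}\|g^*\|^2\le G_m(f^m)-G_m(f^*)
\le P_m[\sigma(-f^*)\Delta]-Q_m[\sigma(f^*)\Delta]-\frac\mu2P_m[\Delta^2].
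\]
Since $\sigma(-f^*)p=\sigma(f^*)q$, we have
$P[\sigma(-f^*)\Delta]=Q[\sigma(f^*)\Delta]$. Hence
\[
\frac\mu2P_m[\Delta^2]\le2Z_p+2Z_q+\frac{\lambda_0}{m}\|g^*\|^2,
\]
where $Z_p=\sup_{f\in\F}|(P_m-P)[\sigma(-f^*)f]|$ and
$Z_q=\sup_{f\in\F}|(Q_m-Q)[\sigma(f^*)f]|$.

Multiplying $f$ and all the $e_j$ by a fixed function with values in $[0,1]$
preserves \eqref{class}. So Lemma~\ref{lem} and the proof of \eqref{strong} apply
to $Z_p$ and $Z_q$, and both tend to $0$ almost surely by the Borel--Cantelli
lemma. Finally, by Cauchy--Schwarz and the law of large numbers,
\[
|KL_m(f^m)-KL(f^*)|\le\big(P_m[\Delta^2]\big)^{1/2}+|(P_m-P)f^*|\longrightarrow0
\quad\text{almost surely.}\qedhere
\]
\end{proof}

\section{Limitations, Discussion and Conclusion}
\paragraph{Limitations:} Like the original bound, ours needs more than $n/2$
derivatives, so it does not cover general ReLU networks in high dimension. We treat
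the integral that defines $f$ as exact and do not analyze its Monte Carlo
approximation. We do not prove the formula of \cite{gmd} with a kernel-independent
$C_s$ and neither of the two corrections, since Proposition~\ref{counter} shows
that this version is false.

\paragraph{Discussion and Conclusion:} The error bound depends on two properties of
the discriminators: a bound on their size and a bound on their smoothness. The
first controls about $(RD/M)^{2n/h}$ directions, and the second controls all the
others. One orthogonal projection separates the two groups for any sampling
distribution. This replaces the entropy estimate, handles all learned kernels
together, and also gives consistency.

\end{document}
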